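# The Price of Fixed Frequencies in Sequential Approximation with Feed-forward Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential algorithm grows a network with one hidden layer unit by unit, keeping the frequencies (the non-linear weights) that it has already selected. We determine the worst-case cost of this restriction under the squared error, when the coefficients are optimal and the selection rule is arbitrary. Let $\kappa_0=4$ and $\kappa_r=1+\sqrt{1+1/r}$ for $r\geqslant1$. If $r$ old frequencies may be replaced at every step, then $\lceil\kappa_r n\rceil$ units suffice to match a given network with $n$ units, for all $n$ simultaneously. On suitably constructed data sets no smaller constant suffices, even if the error may be larger by any prescribed factor. This is proved for logistic, hyperbolic tangent, threshold and ReLU$^k$ units with two inputs, for cosine units with one input, and for Gaussian units of fixed width in a dimension that depends on $r$ and on the constant. For sigmoidal units and a suitable input density, the bound persists when only the directions of the frequencies are fixed.

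## 1 Introduction

The number of hidden units of a Feed-forward Neural Network (FNN) is seldom known in advance. One can train a separate network for every size, or grow a single network and stop when it is good enough. The second option is cheaper, but the units selected for the small networks must also serve in the large ones.

*Sequential Approximation with Optimal Coefficients and Interacting Frequencies* (*SAOCIF*) [Romero and Alquézar 2006] aims to bring the second option close to the first. It recomputes all the output weights (the *coefficients*) at every step, and it judges the non-linear weights of a new unit (its *frequency*) by the error of the whole network. Its authors suggest that better heuristics for selecting frequencies and activation functions could improve the results further. We ask how far any such improvement can go.

A small example shows the obstacle. In $\mathbb R^3$, let $f=(1,\varepsilon,0)$, $v_1=(1,0,0)$ and $v_{2,3}=f\pm(0,0,1)$, with $\varepsilon$ small. The only good approximation with one term uses $v_1$. The only exact one with two terms uses $v_2$ and $v_3$. No order of selection is good at both sizes.

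For an FNN the vectors cannot be designed in this way. Every weight and bias is available to the algorithm, and units with very large coefficients may nearly cancel and produce new functions. A lower bound has to exclude all these possibilities through the choice of the data alone.

In this work the worst-case loss is found exactly. We also allow $r$ old frequencies to be replaced at every step, as in *back-fitting*. The factor by which the number of hidden units must be multiplied is:

| Replacements per step | $0$ | $1$ | $r\geqslant1$ | $r\to\infty$ |
|---|---|---|---|---|
| Factor $\kappa_r$ | $4$ | $1+\sqrt2$ | $1+\sqrt{1+1/r}$ | $2$ |

The upper bound holds in every Hilbert space. The lower bound, which is the main contribution, holds for the logistic, cosine and Gaussian units used in [Romero and Alquézar 2006], among others. It needs two inputs for logistic units and one for cosines. For Gaussians of fixed width, the dimension grows as the factor approaches $\kappa_r$. The data are built for the purpose, and the size at which the loss occurs may depend on the algorithm.

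Section 2 reviews earlier bounds. Section 3 gives the definition, an optimal algorithm and the lower bound for finite data sets. Section 4 treats $L^2$ spaces, and section 5 describes the constructions. Open questions are collected in section 6, and the proofs are in the appendices.

## 2 Previous Bounds for Sequential Approximations

### 2.1 Particular Selection Rules

The rate $O(1/\sqrt N)$ for targets in the convex hull of a dictionary goes back to [Jones 1992; Barron 1993]. For the orthogonal greedy algorithm it has been improved in terms of metric entropy [Siegel and Xu 2022; Li and Siegel 2024]. Lower bounds are known for Matching Pursuit [DeVore and Temlyakov 1996; Klusowski and Siegel 2023]. A bad instance is known for forward selection, which is the rule of *SAOCIF* [Foster et al. 2015]. Each of these negative results concerns one rule, and leaves open whether another rule does better on the same target.

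### 2.2 Fixed Hidden Units

Weight freezing is discussed as a design choice in [Kwok and Yeung 1997]. Lower bounds for units chosen independently of the target appear in [Barron 1993; Kowalczyk 1992]. They do not apply here, since our frequencies may be selected with full knowledge of the target.

### 2.3 Incremental Optimization

The closest result is due to Chrobak et al. [2008]. They prove that nested solutions of the $k$-median problem need, in the worst case, four times as many facilities as the optimal ones. Their proof is a reduction from *online bidding*, for which the constant 4 and the doubling strategy are folklore. We borrow the outline of that reduction: solutions of increasing size and accuracy that cannot share their parts. We also use the recursion for ratios of partial sums that they credit to Azar.

In their construction the set of facilities is designed freely. Our task is to force this structure on a prescribed continuum of hidden units. Keeping an old solution until its successor is complete is a familiar device in dynamic algorithms (see, for example, [Solomon and Uzrad 2025]). To our knowledge, the lower bounds for networks and the constants $\kappa_r$ for $r\geqslant1$ are new.

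## 3 Definition of $r$-Schemes and Algorithm

### 3.1 Definition

Let $H$ be a Hilbert space and $f\in H$ a target. Every frequency $\omega\in\Omega$ determines a unit $v_\omega\in H$. A *network with $n$ units* is a linear combination of at most $n$ units. For a data set of $T$ patterns, which may be repeated, $H=\mathbb R^T$ with the usual norm.

**Definition.** Let $r\geqslant0$ be an integer. An *$r$-scheme* is a sequence $A_0,A_1,\dots$ of subsets of $\Omega$ such that

$$|A_N|\leqslant N,\qquad |A_N\setminus A_{N-1}|\leqslant r+1. \tag{1}$$

Its output $X_N$ is the best approximation of $f$ in the span of $\{v_\omega:\omega\in A_N\}$.

**Remarks.**

1. Every run of *SAOCIF* is a $0$-scheme, whatever the strategy that generates the candidates and however the new frequency is tuned.
2. Retraining $r$ old units after every addition gives an $r$-scheme. Pruning is also allowed.
3. A scheme is only a sequence of sets. A lower bound for all schemes therefore covers unlimited computation, looking ahead, and every outcome of a randomized strategy.

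### 3.2 Algorithm

Suppose that networks $G_1,G_2,\dots$ are given, where $G_n$ has $n$ units. Replacing $G_n$ by the best of $G_1,\dots,G_n$, we may assume that their errors do not increase. Put $q=2$ if $r=0$, and $q=\sqrt{1+1/r}$ otherwise. Define

$$b_0=0,\qquad b_1=1,\qquad b_{s+1}=\lceil qb_s\rceil\quad(s\geqslant1).$$

*Block $s$* is a list of $b_s$ frequencies that includes those of $G_{b_s}$. Block 0 is empty.

```
Algorithm
  for s = 1, 2, ...
    repeat (one step)
      Add a hidden unit with the next frequency of block s
      Replace r units of block s-2 (or all that remain, if fewer)
        by the next frequencies of block s
      Compute the optimal coefficients
    until block s is complete
end Algorithm
```

Figure 1: An $r$-scheme with the optimal factor.

**Proposition 1.** For every $H$, $f$, $r$ and $G_1,G_2,\dots$, the scheme in figure 1 satisfies

$$\|f-X_N\|\leqslant\|f-G_n\|\qquad\text{whenever }N\geqslant\kappa_rn.$$

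Appendix A contains the proof. The scheme uses the networks $G_n$, so the proposition describes what is attainable under (1). It is not a guarantee for the greedy rule.

### 3.3 Comparison with Non-sequential Networks

**Theorem 1.** Let $r\geqslant0$ and $1\leqslant c<\kappa_r$. Consider one of the following families of units, with unrestricted frequencies:

- **(Ta)** $\varphi(w\cdot z+b)$ on $\mathbb R^2$, where $\varphi$ is one fixed function among the logistic function, the hyperbolic tangent, the threshold function and $\max(\cdot,0)^k$ for an integer $k\geqslant1$.
- **(Tb)** $\cos(wx+b)$ on $\mathbb R$.
- **(Tc)** $\exp(-|z-\omega|^2)$ on $\mathbb R^I$, for a suitable $I$ that depends only on $r$ and $c$.

For every $K\geqslant1$ and $n_*$ there exist a finite data set, a target $f$, integers $n_*\leqslant n_1<\dots<n_L$ and positive numbers $\varepsilon_1,\dots,\varepsilon_L$ such that:

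- **(i)** For every $j$, some network with $n_j$ units has error less than $\varepsilon_j$.
- **(ii)** Every $r$-scheme has $\|f-X_N\|>K\varepsilon_j$ for some $j$ and some $N\geqslant cn_j$.

In (Ta) and (Tb) the target takes only the values 0 and 1.

The proof is in Appendix C. Thus $\kappa_r$ cannot be lowered in Proposition 1 for these units, even if the right-hand side is multiplied by an arbitrary constant.

## 4 Extension to $L^2$ Spaces

*SAOCIF* may choose a different activation function for every unit. Projection Pursuit Regression [Friedman and Stuetzle 1981] may even refit the activation functions of the old units. The next result shows that this freedom does not lower the factor. We call $\varphi$ *sigmoidal* if it is bounded and measurable, with different limits at $\pm\infty$.

**Theorem 2.** Let $\varphi$ be sigmoidal, and let $r,c,K,n_*$ be as in Theorem 1. There exist a probability measure $\mu$ on a square, with density bounded above and away from zero, and a $\{0,1\}$-valued target, such that (i) and (ii) hold in $L^2(\mu)$ for the units $\varphi(w\cdot z+b)$ and suitable $n_j\geqslant n_*$ and $\varepsilon_j>0$. Moreover, (ii) holds for all square integrable functions

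$$X_N(z)=\sum_{u\in A_N}\psi_{N,u}(u\cdot z),$$

where the $A_N$ are sets of unit vectors satisfying (1) and the functions $\psi_{N,u}$ are arbitrary.

The loss can also recur infinitely often for a single target. Let $\sigma_n$ be the infimum of the errors of the networks with $n$ units.

**Theorem 3.** For every activation function in (Ta) there exist a discrete probability measure $\mu$ on the unit square and a $\{0,1\}$-valued target such that, in $L^2(\mu)$, all the $\sigma_n$ are positive and

$$\limsup_{N\to\infty}\frac{\|f-X_N\|}{\sigma_{\lfloor N/c\rfloor}}=\infty$$

for every $r\geqslant0$, every $r$-scheme and every $1\leqslant c<\kappa_r$.

Both theorems are proved in Appendix C.

## 5 Construction of the Data Sets

The three constructions share one plan. The target is zero on a heavily weighted set $U$, and non-zero on sets $B_1,\dots,B_L$ of rapidly decreasing weight. A function $g_i$, which costs $n_i$ units, is correct on $U$ and on $B_1,\dots,B_i$. We must show that every small network that vanishes on $U$ but not on $B_j$ pays for some $g_i$ with $i\geqslant j$, and that these payments add up.

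Since networks may degenerate, this is stated for their limits. Let $\nu$ be a finite measure on a set $E$ of inputs, and let $\pi$ map $\Omega$ into a compact metric space. A *limit network* on a list $A=(a_1,\dots,a_N)$ of points of that space is a function in $L^2(\nu)$ that is the almost everywhere (a.e.) limit of networks $\sum_l\lambda_l^tv_{\omega_l^t}$ with $\pi(\omega_l^t)\to a_l$ as $t\to\infty$.

**Definition.** A *ladder* consists of $\nu$, $\pi$, disjoint sets $U,B_1,\dots,B_L$, functions $g_1,\dots,g_L\in L^2(\nu)$, integers $n_1<\dots<n_L$, a number $\Delta$, and a relation "the list $A$ *carries* $i$". The relation must be preserved by reordering $A$ and by adding entries. We require:

- **(La)** Every $g_i$ is an a.e. limit of networks with $n_i$ units, and vanishes on $U$. On $B_j$, the functions $g_j,\dots,g_L$ coincide and are not a.e. zero.
- **(Lb)** If a limit network on a list $A$ of length at most $4n_L$ vanishes a.e. on $U$ but not a.e. on $B_j$, then $A$ carries some $i\geqslant j$.
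- **(Lc)** A list that carries every $i\in J$ has length at least $\sum_{i\in J}n_i-\Delta$.

**Proposition 2.** Fix $L$. For all large $m$, each of the three constructions below is a ladder. As $m\to\infty$,

$$n_1\to\infty,\qquad n_i/n_1\to i,\qquad \Delta/n_1\to0. \tag{2}$$

The proof is in Appendix B.

### 5.1 Crossing Beams: Sigmoidal and ReLU$^k$ Units

Put $k=0$ for sigmoidal units. Let $\nu$ be Lebesgue measure on $E=(-1,1)^2$, with points $z=(x,y)$. For $1\leqslant i\leqslant L$ and $1\leqslant l\leqslant im$, take *base lines* $y=s_{i,l}x+d_{i,l}$. Their slopes are distinct numbers in $(0,1/2)$, with $s_{1,1}>\dots>s_{L,1}$. Put $d_{i,1}=0$, and take the other intercepts small, non-zero and generic. Then every two base lines cross inside $E$, and three can meet only at the origin.

For small $\eta>0$ define the *beams* of class $i$ and their alternating sum:

$$W_{i,l}=\{(x,y)\in E:0<y-s_{i,l}x-d_{i,l}<\eta(2+x)\},\qquad g_i=\sum_l(-1)^{l-1}\mathbf 1_{W_{i,l}}.$$

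The two lines that bound a beam are its *edges*. When $\eta$ is small, no two edges are parallel, and every quadrilateral $W_{i,l}\cap W_{i,l+1}$ misses the closures of all the other beams.

Let $U$ consist of these quadrilaterals and of the points outside all the closed beams. Let $B_j$ be a small disc, very near the origin, in the sector $s_{j,1}x<y<s_{j-1,1}x$, where $s_{0,1}=1$. It lies in $W_{j,1},\dots,W_{L,1}$ and meets no other beam.

Put $n_i=2(k+1)im$ and $\Delta=Lk(k+1)$. Let $\pi(w,b)=(w/|w|,b/|w|)\in S^1\times[-\infty,\infty]$, with $\pi(0,b)=((1,0),\infty)$. An entry $(u,b)$ with $b$ finite *represents* the line $u\cdot z+b=0$.

- For $k=0$, a list carries $i$ if every edge of class $i$ is orthogonal to the vector $u$ of some entry.
- For $k\geqslant1$, it carries $i$ if all but at most $k$ edges of class $i$ are represented by at least $k+1$ entries each.

### 5.2 Multiples of Primes: Cosine Units

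Let $E=\mathbb Z$ and $\nu(\{x\})=2^{-|x|}$. Let $p_i$ be the least prime above $2im$, and $P=p_1\cdots p_L$. The function $g_i$ is the indicator of the multiples of $p_i$, and $n_i=(p_i+1)/2$. The set $U$ consists of the integers coprime to $P$, and $B_j=\{p_j\cdots p_L\}$.

Put $C=5L$, $\delta=(2^LC/p_1)^{1/L}$ and $\Delta=\delta Lp_L+L^2$. Let $\Gamma_i$ be the group of $p_i$-th roots of unity. A set *nearly contains* a coset of $\Gamma_i$ if it contains at least $(1-\delta)p_i$ of its points.

Let $\pi(w,b)=e^{\sqrt{-1}\,w}$, and let $\Lambda(A)$ be the set of the entries of $A$ and their conjugates. The list carries $i$ if $\Lambda(A)$ nearly contains a coset of $\Gamma_i$.

### 5.3 An Exponential Curve: Gaussian Units

Let $E=\mathbb Z^{L+1}$, with points $z=(x,y_1,\dots,y_L)$, and let $\nu$ give positive mass to every point. Take disjoint sets of primes $\mathcal P_i$ with $|\mathcal P_i|=im$. Define

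$$\gamma(z)=e^{-|z|^2},\qquad \phi_i(x)=\sum_{p\in\mathcal P_i}p^x,\qquad g_i(z)=\gamma(z)\,(y_i-\phi_i(x)).$$

Write $\phi=(\phi_1,\dots,\phi_L)$ and $U=\{(x,\phi(x)):x=0,1,2,\dots\}$. The set $B_j$ consists of the point obtained from $(0,\phi(0))$ by adding 1 to each of $y_j,\dots,y_L$. Put $n_i=im+2$ and $\Delta=L(L+2)$.

Let $\pi(\omega)\in[-\infty,\infty]$ be twice the first coordinate of $\omega$. Spans and dimensions are taken here over $\mathbb Q$. Let $V(A)$ be the span of the finite entries of $A$, let $V_i$ be the span of $\{\log p:p\in\mathcal P_i\}$, and let $V_{<i}=V_1+\dots+V_{i-1}$. The list carries $i$ if

$$\dim\big(V_i\cap(V(A)+V_{<i})\big)\geqslant im-L. \tag{3}$$

## 6 Conclusions and Future Work

For the units considered here, keeping the frequencies fixed costs a factor of exactly 4 in the worst-case number of hidden units. No selection heuristic avoids this loss. Replacing one old frequency per step lowers the factor to $1+\sqrt2$, but no bounded number of replacements brings it down to 2.

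The constructions use very uneven input distributions, and the proof gives no explicit bound on the number of patterns. We do not determine the factor for uniformly distributed inputs, for sigmoidal units with one input, or for Gaussian units in a fixed dimension.

## Appendix A

**Proof of Proposition 1.** Let $N_s$ be the step at which block $s$ is completed.

If $r=0$, then $b_s=2^{s-1}$ and $N_s=2^s-1$. Hence $N<4b_s$ whenever $N<N_{s+1}$.

If $r\geqslant1$, we claim that $N_s=b_{s-1}+b_s$ and that the network at this step consists of blocks $s-1$ and $s$. This holds for $s=1$. Since

$$r(b_{s+1}-b_{s-1})\geqslant r(q^2-1)b_{s-1}=b_{s-1},$$

the next $b_{s+1}-b_{s-1}$ steps replace all of block $s-1$, and they install exactly $b_{s+1}$ frequencies. This proves the claim. For $N<N_{s+1}$ it gives $N\leqslant b_s+b_{s+1}-1<(1+q)b_s$.

In both cases, for $N_s\leqslant N<N_{s+1}$ the network contains block $s$ and $N<\kappa_rb_s$. If $N\geqslant\kappa_rn$, then $n<b_s$, so $\|f-X_N\|\leqslant\|f-G_{b_s}\|\leqslant\|f-G_n\|$. $\square$

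## Appendix B

We prove Proposition 2. The limits (2) are immediate, using the prime number theorem in section 5.2.

### B.1 Crossing Beams

Let $\theta$ be the threshold function. For an edge $e$, let $\ell_e$ be an affine function that vanishes on $e$ and is positive above it.

**(La), (Lc).** The indicator of a beam with lower edge $e$ and upper edge $e'$ is $\theta(\ell_e)-\theta(\ell_{e'})$ a.e. For sigmoidal $\varphi$, this is a constant multiple of the bounded a.e. limit of $\varphi(t\ell_e)-\varphi(t\ell_{e'})$. For $k\geqslant1$, the function $\theta$ is, off the origin, the limit of $k$-th divided differences of $\max(\cdot,0)^k$, which use $k+1$ units. This gives (La). An entry serves at most one edge, since no two edges are parallel. This gives (Lc).

**(Lb).** Let $h$ be a limit network on a list of length $N$ that vanishes on $U$ but not on $B_j$.

*Step 1: for small $\eta$, a line that meets $E$ but not $U$ is an edge.* The chord of such a line lies in the union of the closed beams. It therefore joins the left end of a beam to the right end of a beam.

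Suppose that these two beams could be different for arbitrarily small $\eta$. In the limit we would get a segment from the left end of one base line to the right end of another, covered by the base lines. This segment would lie on a base line, which is impossible because their ends are distinct.

So the chord lies in one closed beam. Unless it is an edge, its interior lies in the open beam. It then crosses a neighbouring beam of the same class and meets a quadrilateral of $U$.

*Step 2: a differential equation.* Let $u_l^\perp$ be the vector of the $l$-th entry, rotated through a right angle. Then

$$\partial_{u_1^\perp}\cdots\partial_{u_N^\perp}h=0 \tag{4}$$

as a distribution on $E$. This is the classical equation for sums of ridge functions (see [Pinkus 2015]).

To check it for the limit, note that the $t$-th network is annihilated by the mixed difference with steps $\tau(u_1^t)^\perp,\dots,\tau(u_N^t)^\perp$. Convergence in measure is preserved under converging translations. Hence the limiting difference annihilates $h$ a.e. at distance more than $N\tau$ from the boundary. Divide by $\tau^N$ and let $\tau\to0$.

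*Step 3: the solutions of (4).* Let $\mathcal S$ be spanned by the polynomials and by the distributions $p\,\theta^{(a)}(\ell_e)$, where $p$ is a polynomial, $a\geqslant0$ and $e$ is an edge. Its elements are locally polynomial on $U$.

Every derivative $\partial_v$ with $v\ne0$ maps $\mathcal S$ onto $\mathcal S$. Indeed, in affine coordinates $(s,s')$ with $s=\ell_e$, the terms of $e$ are spanned by powers of $s'$ multiplied by $s^a\theta(s)$ or $\theta^{(a)}(s)$. If $v$ is parallel to $e$, integrate in $s'$. Otherwise choose $s'$ constant along $v$ and integrate in $s$.

We claim that a distribution $h$ that satisfies (4) and is locally polynomial on $U$ belongs to $\mathcal S$. This is trivial for $N=0$. For $N>0$ put $v=u_N^\perp$. By induction $\partial_vh\in\mathcal S$, so $\partial_v(h-h')=0$ for some $h'\in\mathcal S$. Since $E$ is convex, $h-h'=\psi(u_N\cdot z)$ for a distribution $\psi$ on an interval.

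The distribution $\psi$ is polynomial near every value whose level line meets $U$. By Step 1, the remaining level lines are edges. So $\psi$ is a piecewise polynomial plus finitely many derivatives of point masses, with singularities only at values that correspond to edges. This proves the claim.

Our $h$ is in $L^2$, so its part supported on the edges vanishes. Thus $h=p_0+\sum_ep_e\theta(\ell_e)$, with polynomials $p_0$ and $p_e$.

Near the left side of $E$ the beams are disjoint and are surrounded by $U$. Moving upwards there, we find that $p_0=0$, and that the polynomials of the two edges of every beam add up to zero. So $h$ is a combination of the indicators of the beams, with polynomial coefficients. Since $h$ vanishes on the quadrilaterals, consecutive beams of a class have opposite coefficients. Therefore

$$h=\sum_iQ_i\,g_i$$

for some polynomials $Q_i$. As $h$ does not vanish on $B_j$, we can fix $i\geqslant j$ with $Q_i\neq0$.

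*Step 4: the case $k=0$.* Let $e$ be an edge of class $i$. Near a generic point $z$ of $e$, the function $h$ is zero on one side and $\pm Q_i$ on the other.

If $v$ is transversal to $e$, a distribution that vanishes on one side of $e$ near $z$ and is annihilated by $\partial_v$ vanishes near $z$. If all the $u_l^\perp$ were transversal to $e$, applying this $N$ times to (4) would give $h=0$ near $z$. This is false, so the list carries $i$. Steps 3 and 4 apply to every $L^2$ solution of (4), whether or not it is a limit network.

*Step 5: the case $k\geqslant1$.* Let an edge $e$ of class $i$ be represented by $d$ entries. Take a generic $z\in e$ that lies on no other represented line, and two small closed discs near $z$ on opposite sides of $e$.

For large $t$, the $t$-th network is a polynomial of degree at most $k$ on each disc. These polynomials converge a.e., and hence coefficientwise. Only the $d$ units that represent $e$ contribute to their difference. Hence $Q_i$ is a limit of polynomials $\sum_{l\leqslant d}\beta_l^t(u_l^t\cdot z+b_l^t)^k$ whose lines tend to $e$. In particular, $\deg Q_i\leqslant k$.

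Suppose that $d\leqslant k$. On any line perpendicular to $e$, with a coordinate $s$ that vanishes on $e$, these polynomials are combinations of powers $(s-s_l^t)^k$ with $s_l^t\to0$. Put $s_l^t=0$ for $d<l\leqslant k$. Consider the linear functional that sends $s^a$ to the $a$-th elementary symmetric function of $s_1^t,\dots,s_k^t$ divided by $\binom ka$. It sends $(s-\alpha)^k$ to $\prod_l(s_l^t-\alpha)$, so it annihilates these combinations. It also converges to evaluation at 0. Thus $Q_i$ vanishes on $e$.

A non-zero polynomial of degree at most $k$ vanishes on at most $k$ lines. So the list carries $i$. $\square$

### B.2 Multiples of Primes

**(La), (Lc).** The identity $p_ig_i(x)=1+2\sum_{a=1}^{(p_i-1)/2}\cos(2\pi ax/p_i)$ gives (La). Two distinct cosets of the groups $\Gamma_i$ share at most one point. A list of length $N$ that carries every $i\in J$ therefore has $2N\geqslant(1-\delta)\sum_{i\in J}p_i-L^2$. This gives (Lc).

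For (Lb), take $m$ so large that $8n_L\leqslant Cp_1$, $\delta\leqslant1/2$ and $p_1>2C(2C+1)$. The following lemma is in the spirit of the results on vanishing sums of roots of unity [Lam and Leung 2000].

**Lemma 1.** Let $J\ne\emptyset$ and $P_J=\prod_{i\in J}p_i$. Let $F(x)=\sum_{\xi\in S}\hat F(\xi)\xi^x$, with non-zero coefficients, have period $P_J$ and vanish at the integers coprime to $P_J$. If its spectrum $S$ has at most $Cp_1$ points, then for every $\xi\in S$ there is $i\in J$ such that $S$ nearly contains $\xi\Gamma_i$.

*Proof.* For any $\eta_i\in\Gamma_i$, the function $F(x)\prod_{i\in J}(1-\eta_i^{-x})$ is identically zero. Its Fourier coefficient at $\xi$ gives

$$\sum_{R\subseteq J}(-1)^{|R|}\hat F\Big(\xi\prod_{i\in R}\eta_i\Big)=0.$$

So $\xi\prod_{i\in R}\eta_i\in S$ for some non-empty $R$. Choose the $\eta_i$ independently and uniformly. For a given $R$ with $|R|\geqslant2$, this event has probability at most $|S|/p_1^2\leqslant C/p_1$. Hence

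$$\prod_{i\in J}\Pr(\xi\eta_i\notin S)\leqslant2^LC/p_1=\delta^L,$$

and one of the factors is at most $\delta$. $\square$

**(Lb).** Let $\mathsf T$ be the unit shift. A limit network $h$ on $A$ is annihilated by $\prod_l(\mathsf T-a_l)(\mathsf T-\overline{a_l})$, by passage to the limit. It is thus a combination of the functions $x^d\xi^x$ with $\xi\in\Lambda(A)$. Grouping the terms by the value of $\xi^P$, write

$$h(x)=\sum_{\zeta,d}x^d\zeta^xF_{\zeta,d}(x),$$

where the numbers $\zeta^P$ are distinct and every $F_{\zeta,d}$ has period $P$.

The functions $x^d\zeta^x$ are linearly independent on every residue class modulo $P$. So if $h$ vanishes on $U$, then all the $F_{\zeta,d}$ do. If moreover $h(x_0)\neq0$ at $x_0=p_j\cdots p_L$, then $F(x_0)\ne0$ for some $F=F_{\zeta,d}$. The spectrum $S$ of $F$ satisfies $\zeta S\subseteq\Lambda(A)$, and so $|S|\leqslant8n_L\leqslant Cp_1$.

Suppose that $A$ carries no $i\geqslant j$. By Lemma 1, $S$ is covered by nearly contained cosets of $\Gamma_1,\dots,\Gamma_{j-1}$. There are at most $2C$ such cosets, since $2C+1$ of them would give

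$$|S|\geqslant(2C+1)p_1/2-\tbinom{2C+1}{2}>Cp_1.$$

Put $P'=p_1\cdots p_{j-1}$ and $F_0(x)=F(x_0+P'x)$. The map $\xi\mapsto\xi^{P'}$ is constant on each of those cosets, so the spectrum of $F_0$ has at most $2C$ points.

But $F_0$ has period $x_0$, vanishes at the integers coprime to $x_0$, and has $F_0(0)\neq0$. By Lemma 1 its spectrum has at least $p_1/2>2C$ points, a contradiction. $\square$

### B.3 The Exponential Curve

**(La), (Lc).** The function $\gamma(z)e^{a\cdot z}$ is a multiple of the unit centred at $a/2$, and $y_i=\lim_{\tau\to0}(e^{\tau y_i}-1)/\tau$. Since $g_i$ is bounded, this gives (La).

By unique factorization, the sum of the $V_i$ is direct and $\dim V_i=im$. The left-hand side of (3) therefore equals $\dim(V(A)\cap V_{<i+1})-\dim(V(A)\cap V_{<i})$. These differences add up to at most $\dim V(A)$, which is at most the length of $A$. This gives (Lc).

**(Lb).** For a $\mathbb Q$-subspace $V\subseteq\mathbb R$, let $R_V$ be the ring of real combinations of the functions $x^de^{ax}$ with $a\in V$. It is an integral domain.

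Let $h$ be a limit network on $A$. Pass to a subsequence along which all the coordinates of the centres converge in $[-\infty,\infty]$. Fix one coordinate, with shift $\mathsf T$, and let $\alpha_l^t$ be twice this coordinate of the $l$-th centre. The $t$-th network, divided by $\gamma$, is annihilated by

$$\prod_l\frac{\mathsf T-e^{\alpha_l^t}}{1+e^{\alpha_l^t}}.$$

If $\alpha_l^t\to\pm\infty$, the corresponding factor tends to $-1$ or to $\mathsf T$, and these are invertible. So $h/\gamma$ satisfies in every coordinate a linear recurrence whose roots are the exponentials of the finite limits. Consequently it is a finite sum

$$h/\gamma=\sum_be^{b\cdot y}F_b(x,y),\qquad F_b\in R_{V(A)}[y_1,\dots,y_L],$$

over distinct vectors $b\in\mathbb R^L$.

Suppose that $h$ vanishes on $U$. As $x\to\infty$, a non-zero element of $R_{\mathbb R}$ is asymptotic to a non-zero multiple of some $x^de^{ax}$. For $b\ne b'$, the function $(b-b')\cdot\phi(x)$ tends to $\pm\infty$ exponentially fast. Among the non-zero terms $e^{b\cdot\phi(x)}F_b(x,\phi(x))$, one would therefore dominate the others. Hence

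$$F_b(x,\phi(x))\equiv0\quad\text{for every }b. \tag{5}$$

Suppose also that $A$ carries no $i\geqslant j$, and put $V'=V(A)+V_{<j}$. We show that $\phi_j,\dots,\phi_L$ are algebraically independent over $R_{V'}$, by the classical Jacobian criterion.

Every $V_i$ with $i\geqslant j$ has dimension greater than $L$ modulo $V'$. We can thus choose primes $q_i\in\mathcal P_i$, for $j\leqslant i\leqslant L$, whose logarithms are independent modulo $V'$. Take $\mathbb Q$-linear maps $\chi_l:\mathbb R\to\mathbb Q$, for $j\leqslant l\leqslant L$, that vanish on $V'$ and satisfy $\chi_l(\log q_i)=1$ if $l=i$ and 0 otherwise. Then

$$D_l(x^de^{ax})=\chi_l(a)\,x^de^{ax}$$

defines a derivation of $R_{\mathbb R}$ that vanishes on $R_{V'}$. The determinant of $(D_l\phi_i)_{l,i\geqslant j}$ is non-zero, because the coefficient of $(q_j\cdots q_L)^x$ in it is 1.

Let $F$ be a non-zero polynomial over $R_{V'}$ of least degree with $F(\phi_j,\dots,\phi_L)=0$. Applying the $D_l$ shows that all the partial derivatives of $F$ also vanish at $(\phi_j,\dots,\phi_L)$. This contradicts the minimality of the degree, and proves the independence.

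Since $\phi_1,\dots,\phi_{j-1}\in R_{V'}$, (5) now gives $F_b(x,\phi_1(x),\dots,\phi_{j-1}(x),y_j,\dots,y_L)\equiv0$. So $h$ vanishes on $B_j$. $\square$

## Appendix C

**Lemma 2.** Let $1\leqslant c<\kappa_r$. There is an $L$, depending only on $r$ and $c$, such that no sequence of integers $0=j_0<j_1<\dots<j_R=L$ satisfies

$$j_1+\dots+j_s\leqslant(r+1)c\,(j_{s-1}+1)\quad(s\geqslant1), \tag{6}$$

$$j_s\leqslant(c-1)j_{s-1}+c\quad(s\geqslant2). \tag{7}$$

*Proof.* By (6), the increasing sequences that satisfy both conditions form a finitely branching tree. By König's lemma, it suffices to exclude an infinite sequence.

For such a sequence put $S_s=j_1+\dots+j_s$, $\rho_s=S_s/S_{s-1}$ and $\rho=\limsup\rho_s$. Since $j_s\to\infty$, (6) gives $\rho_s\leqslant((r+1)c+o(1))(1-1/\rho_{s-1})$. Hence $1<\rho<\infty$ and

$$(r+1)c\geqslant\frac{\rho^2}{\rho-1}\geqslant4.$$

For $r=0$ this is a contradiction.

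For $r\geqslant1$, (7) and the Stolz–Cesàro inequality give $\rho\leqslant\limsup j_s/j_{s-1}\leqslant c-1<2$. In particular $c>2$. The function $\rho^2/(\rho-1)$ decreases on $(1,2]$, so $(r+1)c(c-2)\geqslant(c-1)^2$. This is the same as $r(c-1)^2\geqslant r+1$, and gives $c\geqslant\kappa_r$. $\square$

**Lemma 3.** Take $L$ as in Lemma 2 and a ladder of Proposition 2 with $m$ large. Put $M=\lceil cn_L\rceil$. There are no index sets $\mathcal I_0,\dots,\mathcal I_M$ satisfying (1) and points $a_l$ such that, whenever $cn_j\leqslant N\leqslant M$, the list $(a_l)_{l\in\mathcal I_N}$ carries some $i\geqslant j$.

*Proof.* Suppose that they exist. For $cn_1\leqslant N\leqslant M$, let $i(N)$ be the largest index carried at step $N$. Let $j_1<\dots<j_R=L$ be the successive record values of $i(N)$, first reached at steps $N_1<\dots<N_R$. Put $j_0=i_1=0$, and $i_s=i(N_s-1)$ for $s\geqslant2$. Then $i_s\leqslant j_{s-1}$, and the hypothesis gives $N_s<cn_{i_s+1}+1$.

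The union $\mathcal I_1\cup\dots\cup\mathcal I_{N_s}$ has at most $(r+1)N_s$ elements and carries $j_1,\dots,j_s$. By (Lc),

$$n_{j_1}+\dots+n_{j_s}-\Delta\leqslant(r+1)(cn_{j_{s-1}+1}+1).$$

For $s\geqslant2$, the union $\mathcal I_{N_s-1}\cup\mathcal I_{N_s}$ has at most $N_s+r$ elements and carries the two distinct indices $i_s$ and $j_s$. Hence

$$n_{i_s}+n_{j_s}-\Delta\leqslant cn_{i_s+1}+r+1.$$

If this happened for infinitely many $m$, the same indices $i_s,j_s$ would occur infinitely often. Divide by $n_1$ and use (2). The first inequality becomes (6). The second becomes $j_s\leqslant(c-1)i_s+c$, which implies (7). This contradicts Lemma 2. $\square$

**Proof of Theorem 1.** Fix a ladder as in Lemma 3, with $n_1\geqslant n_*$. In (Tc) the dimension is $I=L+1$. Note that $M\leqslant4n_L$.

*The weights.* Let $f=g_L$ on $B_1\cup\dots\cup B_L$, and $f=0$ elsewhere. For integers $t\geqslant1$ define

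$$\mu_t=\nu+\sum_jw_j\,\nu|_{B_j}+t\,\nu|_U,\qquad \varepsilon_j=1+\|f-g_j\|_{\mu_t}.$$

By (La), $\varepsilon_j$ depends on $w_{j+1},\dots,w_L$, but not on $t$ or on the other weights. We can therefore choose $w_L,w_{L-1},\dots,w_1$, in this order, so that

$$w_j\int_{B_j}f^2\,d\nu>K^2\varepsilon_j^2. \tag{8}$$

*The data sets.* We use two facts about the networks $h$ with $M$ units.

1. Every sequence of them has a subsequence that converges $\nu$-a.e., with values in $[-\infty,\infty]$.
2. For fixed $t$, the functions $\min(|f-h|^2,t)$ satisfy a uniform law of large numbers.

For countable $E$, these follow from a diagonal argument and from the convergence of empirical measures in total variation.

In (Ta), the subgraphs of the networks have finite Vapnik–Chervonenkis dimension [Macintyre and Sontag 1993; Anthony and Bartlett 1999]. This property is preserved by subtracting a fixed function and by composing with a monotone function. Bounded Borel-parametrized classes with this property are totally bounded in $L^1$ and satisfy the uniform law [van der Vaart and Wellner 1996, sections 2.4 and 2.6]. Apply this to $\arctan h$ for the first fact. For the second, write $\min(|f-h|^2,t)$ as a sum of two bounded monotone functions of $h-f$.

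Draw a large independent sample from $\mu_t/\mu_t(E)$, and let $\hat\mu_t$ be its empirical measure multiplied by $\mu_t(E)$. We can choose the sample so that the networks in (La) converge to $g_j$ at all its points, $\|f-g_j\|_{\hat\mu_t}<\varepsilon_j$ for every $j$, and

$$\int\min(|f-h|^2,t)\,d\mu_t\leqslant\|f-h\|_{\hat\mu_t}^2+1/t \tag{9}$$

for all networks $h$ with $M$ units. Then (i) holds for every $t$. The norm of $\hat\mu_t$ is a multiple of the usual norm on the sample, so it only remains to prove (ii) for some $t$.

*The limit.* Suppose that for every $t$ some $r$-scheme has $\|f-X_N^t\|_{\hat\mu_t}\leqslant K\varepsilon_j$ whenever $N\geqslant cn_j$. Number the frequencies $\omega_l^t$ used in its first $M$ steps. There are at most $(r+1)M$ of them. Along a subsequence, the index sets $\mathcal I_N$ do not depend on $t$, every $\pi(\omega_l^t)$ converges to a point $a_l$, and every $X_N^t$ with $N\leqslant M$ converges a.e. to a function $h_N$.

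By (9) and Fatou's lemma,

$$\|f-h_N\|_{\mu_\tau}\leqslant K\varepsilon_j\qquad\text{for every }\tau\text{ and }cn_j\leqslant N\leqslant M. \tag{10}$$

So $h_N\in L^2(\nu)$ is a limit network. Letting $\tau\to\infty$ shows that it vanishes a.e. on $U$. By (8), it does not vanish a.e. on $B_j$. By (Lb), the list $(a_l)_{l\in\mathcal I_N}$ carries some $i\geqslant j$. This contradicts Lemma 3. $\square$

**Proof of Theorem 2.** Use the ladder of section 5.1 with $k=0$, and the measures $\mu_t$ themselves. Bounded convergence gives (i).

Suppose that the stronger form of (ii) fails for every $t$. The functions $X_N^t$ with $cn_1\leqslant N\leqslant M$ are then bounded in $L^2(\nu)$. Along a subsequence, the index sets are constant, the directions converge, and $X_N^t\to h_N$ weakly. Lower semicontinuity of the norms gives (10).

Every $X_N^t$ is annihilated by the mixed differences of Step 2 in B.1, so it satisfies (4) with its own directions. Testing against smooth functions shows that $h_N$ satisfies (4) with the limiting directions. Steps 3 and 4 of B.1 now contradict Lemma 3, as before. So the conclusion holds for some $\mu_t$, which we normalize. $\square$

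**Proof of Theorem 3.** Let $(r_s,c_s)$ run through all the pairs with $c_s$ rational and $1\leqslant c_s<\kappa_{r_s}$, each pair infinitely often. We build data sets $D_1,D_2,\dots$ in turn. Let $T_s$ be the number of patterns in the earlier ones.

Apply Theorem 1 with $r_s$, $c_s$, $K=s$ and $n_*=s(k+2)(T_s+1)$, obtaining $D_s$, its target, and numbers $n_{s,j}$ and $\varepsilon_{s,j}$. The family of units is invariant under affine changes of the input, so we may place $D_s$ in $(\frac1{s+1},\frac1s)\times(0,1)$. Let $f$ agree with the corresponding target on every $D_s$. Let $\mu$ give a weight $\beta_s>0$ to each pattern of $D_s$.

A linear form close to the first coordinate separates the distinct earlier patterns from each other, and is larger on them than on $D_s$. A combination of $T_s$ threshold functions of this form can take arbitrary values on the earlier patterns and vanish on $D_s$. Each of them is a limit, on these patterns, of networks with $k+2$ units.

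By (i), there is therefore a network with

$$n'_{s,j}=n_{s,j}+(k+2)T_s\leqslant(1+1/s)\,n_{s,j}$$

units whose error on $D_1\cup\dots\cup D_s$ is less than $\sqrt{\beta_s}\,\varepsilon_{s,j}$. These networks are bounded on the unit square. Choose the later weights so small that all these strict inequalities remain true in $L^2(\mu)$ and that $\mu$ is finite. Normalizing $\mu$ does not affect the ratios of errors.

If $\sigma_n=0$, take $s$ with $n_{s,1}>n$. A scheme that begins with a sufficiently accurate network with $n$ units would violate (ii) on $D_s$. Hence $\sigma_n>0$.

Finally, take an $r$-scheme and $1\leqslant c<\kappa_r$, and fix a rational $c'\in(c,\kappa_r)$. For infinitely many $s$ we have $(r_s,c_s)=(r,c')$ and $c'\geqslant(1+1/s)c$. For each of them, (ii) gives $j$ and $N\geqslant c'n_{s,j}\geqslant cn'_{s,j}$ such that

$$\|f-X_N\|>s\sqrt{\beta_s}\,\varepsilon_{s,j}\geqslant s\,\sigma_{\lfloor N/c\rfloor}.$$

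Since $N\geqslant s$, the theorem follows. $\square$
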